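# Probabilistic Entailment and T-norms: The Four Logics of Associative Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a t-norm $T$, say that a finite list of conditional events $T$-entails a conclusion if, in every coherent assessment, the probability of the conclusion is at least the $T$-value of the probabilities of the premises. For the Łukasiewicz t-norm $T_L$ this is Adams' p-entailment. We prove that the continuous t-norms $T\ge T_L$, which include all associative copulas, give exactly four transitive entailment relations. The largest t-norms defining them are the Łukasiewicz t-norm, the product, the Hamacher product and the minimum. Apart from trivial cases, the Quasi Or rule and inclusion are complete for the Hamacher relation. We then allow alternative conclusions, combined by a t-conorm $S$. For $T\ge T_L$ and $S$ not larger than the Łukasiewicz t-conorm, exactly nine consequence relations validating the Or rule arise. Each is determined by the behaviour of inferences near the probabilities 0 and 1. We also show that an inference preserves both certainty and positive probability if and only if the product of its premises' probabilities never exceeds the probabilistic sum of its conclusions' probabilities.

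## 1. Introduction

A rule of nonmonotonic reasoning is normally applied to uncertain premises, and one needs to know how much probability reaches its conclusion. Adams [1] proved that, if a rule preserves high probability, then the uncertainty of its conclusion is at most the sum of the uncertainties of its premises. Thus one t-norm, that of Łukasiewicz, governs a whole logic. Exact bounds for the basic rules of this logic were obtained in the setting of coherence by Gilio [9].

Gilio and Sanfilippo [10] computed the bounds for quasi conjunction and quasi disjunction under various logical relations. Four t-norms appeared: Łukasiewicz, product, Hamacher product and minimum. They proposed a wider study of t-norms as bounds for inference patterns. Their list suggests two questions. Does each of these t-norms govern a logic of its own? Can another t-norm govern a different one?

Every t-norm $T$ defines an entailment relation through the inequality
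$$P(\text{conclusion})\ \ge\ T(\text{probabilities of the premises}).$$
For this relation to be a logic it must be transitive. This is a strong requirement, because a premise may be used many times in a derivation but is counted once in the inequality. Our main result (Theorem 4) is that, for continuous $T\ge T_L$, a transitive relation of this kind is the relation of one of the four t-norms found in [10].

Several ingredients are known. The Łukasiewicz relation is characterized by quasi conjunction [1, 5, 11]. The rules which are sound at every probability threshold correspond to the minimum, and were studied in [13, 16]. Adams [3] examined the preservation of certainty and of high, positive and minimum probability by means of three-valued tests. He also treated alternative conclusions [2] (see also [18]). The cases $L$ and $P$ of our Theorem 5 are in substance his. Hence we claim no novelty for the equivalence of (i) and (ii) in Theorem 2, which follows from them by negation. Other probabilistic definitions of consequence are compared in [6, 7]. These works study given notions of validity, whereas here the t-norm varies and the resulting notions are classified.

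After recalling the basic notions (Section 2), we characterize entailment for the product and the Hamacher product (Section 3), and we prove the classification (Section 4). For rules with alternative conclusions, we show that qualitative preservation properties imply numerical bounds with no loss of constants (Section 5). We then classify the consequence relations which validate the Or rule and are defined by a t-norm $T\ge T_L$ and a t-conorm $S\le S_L$ (Section 6). Two technical arguments are given in the appendices.

## 2. Some Preliminary Notions

### 2.1. Coherence and rankings

The events in any argument below belong to a finite Boolean algebra. We denote by $\Omega$ its set of constituents, we put $M=|\Omega|$, and we identify events with subsets of $\Omega$.

A conditional event $e=E|H$, with $H\ne\emptyset$, is true on $V(e)=EH$, false on $F(e)=E^cH$, and void outside $H(e)=H$. Its negation is $E^c|H$. An event $E$ is identified with $E|\Omega$. A *family* is a finite nonempty list of conditional events, **in which repetitions are allowed**. For a possibly empty subfamily $\mathcal S$ we put $F(\mathcal S)=\bigcup_{e\in\mathcal S}F(e)$.

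An assessment is *regular* if $P(e)=\mu(V(e))/\mu(H(e))$ for a measure $\mu$ giving positive weight to every constituent. We use coherence only through the following known result.

**Lemma 1.** *An assessment on a family is coherent if and only if it is a limit of regular assessments.*

Indeed, the coherent assessments are the restrictions of full conditional probabilities [4], and on a finite algebra these are the limits of regular ones [15, Theorem 1]. It follows that a weak inequality between continuous functions need only be checked on regular assessments. Moreover, coherent assessments extend to larger families, and coherent assessments on logically independent algebras can be combined by taking product measures.

The odds against a probability $p$ are $o(p)=(1-p)/p\in[0,\infty]$. A *ranking* (cf. [19]) is a function $r:\Omega\to\mathbb R$. We put $r(A)=\min_{\omega\in A}r(\omega)$ and $r(\emptyset)=\infty$. For $0<\varepsilon<1$, the weights $\varepsilon^{r(\omega)}$ define a regular assessment $P_\varepsilon$. If $V(e)\neq\emptyset$, then
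$$o(P_\varepsilon(e))\le M\varepsilon^{\,r(F(e))-r(V(e))}. \tag{1}$$
As $\varepsilon\to0$, $P_\varepsilon$ tends to a coherent assessment $P_r$. We have $P_r(e)=1$ if and only if $r(V(e))<r(F(e))$, and $P_r(e)>0$ if and only if $r(V(e))\le r(F(e))$.

### 2.2. T-norms

A t-norm is a commutative, associative, nondecreasing operation on $[0,1]$ with neutral element 1; see [14]. Its dual t-conorm is $S(x,y)=1-T(1-x,1-y)$. For $p=(p_1,\dots,p_n)$, the four t-norms of [10] are
$$T_L(p)=\max\Big(0,1-\sum_i(1-p_i)\Big),\qquad T_P(p)=\prod_i p_i,$$
$$T_H(p)=\frac1{1+\sum_i o(p_i)},\qquad T_M(p)=\min_i p_i .$$
They satisfy $T_L\le T_P\le T_H\le T_M$, and their duals are denoted by $S_L,S_P,S_H,S_M$. All four are copulas. Every associative copula is a continuous t-norm with $T\ge T_L$.

For a t-norm $T$ we write $\delta_N(u)=T(u,\dots,u)$, with $N$ arguments. Then $\delta_{NK}=\delta_N\circ\delta_K$ and $\delta_{N+1}(u)\le\delta_N(u)\le u$. For $K>0$ we put
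$$\varphi_K(u)=\frac{u}{u+K(1-u)} .$$
This map multiplies $o(u)$ by $K$. Hence $\varphi_K\circ\varphi_{K'}=\varphi_{KK'}$, and $\varphi_n(u)=T_H(u,\dots,u)$ with $n$ arguments.

### 2.3. Quasi conjunction, quasi disjunction and inclusion

The quasi conjunction $\mathcal C(\mathcal F)$ and the quasi disjunction $\mathcal D(\mathcal F)$ are void when all members of $\mathcal F$ are void. Elsewhere, $\mathcal C(\mathcal F)$ is true if no member is false, and $\mathcal D(\mathcal F)$ is true if some member is true. In the remaining cases they are false. For every coherent assessment with values $p$ on $\mathcal F$, it holds that [10, Theorems 8 and 11]
$$P[\mathcal C(\mathcal F)]\ge T_L(p),\qquad P[\mathcal D(\mathcal F)]\ge T_H(p). \tag{2}$$
The Goodman–Nguyen inclusion $e\subseteq c$ means that $V(e)\subseteq V(c)$ and $F(c)\subseteq F(e)$. It implies $P(e)\le P(c)$.

We will use three rules on logically independent events, whose bounds are given in [10]. In each of them every assessment $p$ on the premises is coherent.

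| Rule | Premises | Conclusion | Least coherent value |
|---|---|---|---|
| Quasi And | $A\vert H,\ B\vert K$ | $\mathcal C(A\vert H,B\vert K)$ | $T_L(p)$ |
| Compound | $A\vert H,\ B\vert AH$ | $AB\vert H$ | $T_P(p)$ |
| $\mathrm{Or}_n$ | $E\vert H_1,\dots,E\vert H_n$ | $E\vert (H_1\vee\dots\vee H_n)$ | $T_H(p)$ |

The Or rule is $\mathrm{Or}_2$. The greatest coherent value of its conclusion is $S_H(p)$.

### 2.4. Entailment with respect to a t-norm

Given a family $\mathcal F$ and a conditional event $c$, we denote an assessment on them by $(p,z)$, with $z=P(c)$. We put $p_*=\min_{e\in\mathcal F}p_e$.

**Definition 1.** The family $\mathcal F$ *$T$-entails* $c$, written $\mathcal F\Rightarrow_T c$, if $z\ge T(p)$ for every coherent assessment. The relation $\Rightarrow_T$ is *transitive* if $\mathcal F\Rightarrow_T c$ holds whenever there is a family $\mathcal G$ such that $\mathcal G\Rightarrow_T c$ and $\mathcal F\Rightarrow_T e$ for every $e\in\mathcal G$.

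We do not require $\mathcal F$ to be p-consistent; that is, the assessment $p=(1,\dots,1)$ need not be coherent.

**Theorem 1** (Adams [1]; see also [9, 11]). *$\mathcal F\Rightarrow_{T_L}c$ if and only if every coherent assessment with $p_*=1$ has $z=1$.*

A proof which includes p-inconsistent families is contained in case $L$ of Theorem 5. That proof does not use Sections 3 and 4. For p-consistent $\mathcal F$ and $F(c)\ne\emptyset$, a further equivalent condition is that $\mathcal C(\mathcal S)\subseteq c$ for some nonempty subfamily $\mathcal S$ [11, Theorem 6].

## 3. Entailment for the Product and the Hamacher Product

We call the pair $(\mathcal F,c)$ *trivial* if $F(c)=\emptyset$, or if $V(e)=\emptyset$ for some $e\in\mathcal F$. Then always $z=1$, or always $p_*=0$. So assertions (i) and (ii) of the two theorems below hold for every trivial pair.

### 3.1. The product

Quasi conjunction resolves a conflict among conditional events in favour of falsity, and quasi disjunction resolves it in favour of truth. A third possibility is to follow a priority order, as in a decision list [17].

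**Definition 2.** The *priority merge* $\mathcal M(e_1,\dots,e_k)$ has the truth value of the first $e_j$ which is not void. It is void when all the $e_j$ are void.

**Proposition 1.** *For every coherent assessment, $P[\mathcal M(e_1,\dots,e_k)]\ge P(e_1)\cdots P(e_k)$.*

*Proof.* The operation is associative, so it suffices to consider $k=2$ and a regular assessment with $P(e_2)>0$. Put $v=\mu(V(e_1))$, $h=\mu(H(e_1))$ and $w=\mu(V(e_2)\setminus H(e_1))$. The merge is true on an event of weight $v+w$. As $\mu(V(e_2))\le h+w$, its conditioning event has weight at most
$$h+w+\mu(F(e_2))\le (h+w)/P(e_2).$$
The result follows from $(v+w)/(h+w)\ge v/h$. ∎

**Theorem 2.** *For a nontrivial pair $(\mathcal F,c)$, the following assertions are equivalent:*

*(i) $\mathcal F\Rightarrow_{T_P}c$;*

*(ii) every coherent assessment with $p_*>0$ has $z>0$;*

*(iii) $\mathcal M(e_1,\dots,e_k)\subseteq c$ for some distinct members $e_1,\dots,e_k$ of $\mathcal F$.*

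*Proof.* Clearly (i) implies (ii), and (iii) implies (i) by Proposition 1.

Assume (ii), and put $W_0=V(c)$. As long as possible, choose a new member $e_j$ with $V(e_j)\subseteq W_{j-1}$, and put $W_j=W_{j-1}\cup F(e_j)$. Let $W=W_k$ be the final set. Then $V(e)\subseteq W$ implies $F(e)\subseteq W$, for every $e\in\mathcal F$.

Let $r=1$ on $W$ and $r=0$ elsewhere. Then $P_r(e)>0$ for every $e\in\mathcal F$, so $P_r(c)>0$. Since $V(c)\subseteq W$, this forces $F(c)\subseteq W$. In particular, $k\ge1$.

Suppose that $\mathcal M(e_1,\dots,e_k)$ is true at $\omega$, and let $e_j$ be the first member which is not void there. Then $\omega\in W_{j-1}$, and $\omega$ lies in no earlier $F(e_i)$. Hence $\omega\in V(c)$. If instead $\omega\in F(c)$, then $\omega$ lies in some $F(e_j)$. The merge is then neither void nor true at $\omega$, so it is false. This proves (iii). ∎

### 3.2. The Hamacher product

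**Theorem 3.** *For a nontrivial pair $(\mathcal F,c)$, the following assertions are equivalent:*

*(i) $\mathcal F\Rightarrow_{T_H}c$;*

*(ii) there is a constant $K$ such that $p_*\le Kz$ for every coherent assessment;*

*(iii) $\mathcal D(\mathcal S)\subseteq c$ for some nonempty subfamily $\mathcal S$ of $\mathcal F$.*

*If they fail, then for every small $u>0$ some coherent assessment has $p_*\ge u$ and $z\le M^3u^2$.*

*Proof.* For $n$ premises we have $T_H(p)\ge\varphi_n(p_*)\ge p_*/n$, so (i) implies (ii). By (2), (iii) implies (i).

Let $\mathcal S=\{e\in\mathcal F:V(e)\subseteq V(c)\}$. If $F(c)\subseteq F(\mathcal S)$, then $\mathcal S$ is nonempty and $\mathcal D(\mathcal S)\subseteq c$. So, if (iii) fails, there is some $\omega_0\in F(c)\setminus F(\mathcal S)$. Put $r=2$ on $V(c)$, $r(\omega_0)=0$, and $r=1$ elsewhere.

For $e\in\mathcal S$ we have $r(V(e))=2$ and $r(F(e))\ge1$. For $e\notin\mathcal S$ we have $r(V(e))\le1$. In both cases $r(H(e))\ge r(V(e))-1$, and hence $P_\varepsilon(e)\ge\varepsilon/M$. On the other hand, $P_\varepsilon(c)\le M\varepsilon^2$. Taking $\varepsilon=Mu$ gives the last assertion, which excludes (ii). ∎

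**Corollary 1.** *The relations $\Rightarrow_{T_L},\Rightarrow_{T_P},\Rightarrow_{T_H},\Rightarrow_{T_M}$ are transitive and distinct.*

*Proof.* The condition in Theorem 1, the conditions (ii) in Theorems 2 and 3, and the condition $z\ge p_*$ are each transitive. The three rules in Section 2.3 separate the four relations. ∎

**Example 1.** The Loop rule has premises $A_2|A_1,\dots,A_n|A_{n-1},A_1|A_n$ and conclusion $A_n|A_1$. Taking the premises in reverse order in the proof of Theorem 2, we obtain the sets $A_1A_n$, $A_n$, $A_n\vee A_{n-1}$, and so on. The last of them contains $A_1$, so Loop is a $T_P$-entailment. For $n\ge3$ logically independent events it is not a $T_H$-entailment, because the subfamily $\mathcal S$ in the last proof consists of $A_1|A_n$ alone.

## 4. The Four Transitive Entailment Relations

We first divide the t-norms below $T_H$ into three types.

**Definition 3.** A t-norm $T\le T_H$ has:

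- *type $L$* if $\delta_N(u)=0$ for some $N$ and some $u>0$;
- *type $P$* if it does not have type $L$ and, for some $N$ and $\eta>0$, $\delta_N(u)\le u^{1+\eta}$ for all small $u$;
- *type $H$* otherwise.

For $i\in\{L,P,H\}$, the t-norm $T_i$ has type $i$.

**Lemma 2.** *Let $T\le T_H$ have type $i$. For every $n$ there is $N$ such that $\delta_N(u)\le T_i(u,\dots,u)$, with $n$ arguments, for all $u\in[0,1]$.*

*Proof.* The case $i=H$ is immediate. In the other cases it suffices, by iteration, to treat $n=2$. Put $d(u)=T_i(u,u)$. By Definition 3, iterated if $i=P$, there are $N$ and $u_0>0$ such that $\delta_N\le d$ on $[0,u_0]$.

Choose an integer $K\ge4$ with $\varphi_K(3/4)\le u_0$, and recall that $\delta_K\le\varphi_K$. For $u\le3/4$ we have $\delta_{NK}(u)\le d(\delta_K(u))\le d(u)$. For $u\ge3/4$ we have $\delta_{NK}(u)\le\varphi_4(u)\le2u-1\le d(u)$. ∎

**Theorem 4.** *Let $T\ge T_L$ be a continuous t-norm. Then $\Rightarrow_T$ is transitive if and only if it coincides with $\Rightarrow_{T^*}$ for some $T^*\in\{T_L,T_P,T_H,T_M\}$. In that case $T\le T^*$.*

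*Proof.* Sufficiency is Corollary 1. Assume that $\Rightarrow_T$ is transitive. We first observe that
$$\mathcal F\Rightarrow_Tc\iff\text{for some }N,\ \ z\ge\delta_N(p_*)\text{ for every coherent assessment.} \tag{3}$$
The forward implication follows from $T(p)\ge\delta_n(p_*)$, where $n$ is the number of premises. For the converse, repeat each premise $N$ times. The resulting family $T$-entails $c$, and $\mathcal F$ $T$-entails each of its members.

As $T\le T_M$, every $T_M$-entailment is a $T$-entailment. If the converse holds, we are done. So assume that some $T$-entailment $\mathcal F\Rightarrow_Tc$, with $n$ premises, is not a $T_M$-entailment. Steps 1–4 show that this forces the Or rule.

Call $b\in(0,1)$ *good* if $\delta_N\le\varphi_\gamma$ on $[0,b]$ for some $N$ and some $\gamma>1$. Then $\delta_{N^k}\le\varphi_{\gamma^k}$ on $[0,b]$, so $\gamma$ can be taken arbitrarily large. Every positive number below a good number is good.

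*Step 1: some $b$ is good.* There is a regular assessment on $(\mathcal F,c)$ with $z<p_*$. Choose $t\in(0,\infty)$ and $\gamma>1$ such that $o(p_e)\le t$ for all $e$ and $o(z)\ge\gamma t$.

Divide the weights of the constituents in $V(c)$ by $\lambda\ge1$. This multiplies $o(z)$ by $\lambda$, and it multiplies each $o(p_e)$ by at most $\lambda$. For $0<u\le b=1/(1+t)$, take $\lambda=o(u)/t$. The new assessment has $p_*\ge u$ and $z\le\varphi_\gamma(u)$. Hence $\delta_n(u)\le\varphi_\gamma(u)$, and $b$ is good.

*Step 2: a consequence of goodness.* Let $b$ be good. Let $\mathcal G$ be a family on which every coherent assessment has some value at most $b$. Then, for every coherent assessment $g$ on $\mathcal G$, every $k$ and every $u\in[0,1]$,
$$T\big(T(g),\delta_k(u)\big)\le\varphi_k(u). \tag{4}$$
To see this, add $\mathcal G$ to the premises of a rule $\mathrm{Or}_k$ built on new, logically independent events. In the enlarged rule we always have $p_*\le b$. Hence $z\ge\varphi_k(p_*)\ge\delta_N(p_*)$ for a suitable fixed $N$. By (3), the enlarged rule is a $T$-entailment.

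Now assess $g$ on $\mathcal G$, $u$ on each premise of $\mathrm{Or}_k$, and $\varphi_k(u)$ on the conclusion. This assessment is coherent, and it gives (4).

*Step 3: every $b\in(0,1)$ is good.* Let $\beta>0$ be the supremum of the good numbers, and suppose that $\beta<1$.

If $\delta_2(\beta)<\beta$, continuity gives $b'\in(\beta,1)$ with $\delta_2(b')<\beta$. Then, for suitable $N$ and $\gamma>1$,
$$\delta_{2N}=\delta_N\circ\delta_2\le\varphi_\gamma\circ\delta_2\le\varphi_\gamma\quad\text{on }[0,b'].$$
This contradicts the definition of $\beta$. Hence $T(\beta,\beta)=\beta$. By continuity, every $x\le\beta$ has the form $T(y,\beta)$, and therefore $T(x,\beta)=x$.

Choose $m$ such that $x=(1-\beta)^m<\beta$, and then $b<\beta$ such that $(1-b)^m<b$. Given a partition $A_0,\dots,A_m$, let $\mathcal G$ consist of
$$A_j\,|\,(A_j\vee\dots\vee A_m)\quad(0\le j<m),\qquad\text{and}\qquad A_m .$$
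If the first $m$ members have probabilities $g_j$, then $P(A_m)=\prod_{j<m}(1-g_j)$. So the $m+1$ values cannot all exceed $b$, while $g=(\beta,\dots,\beta,x)$ is coherent. Formula (4), with $u=\beta$, gives $0<x\le\varphi_k(\beta)$ for every $k$. This is impossible, because $\varphi_k(\beta)\to0$.

*Step 4: $T\le T_H$.* Given a partition $A_1,\dots,A_k$ with $k\ge2$, let $\mathcal G=(A_1^c,\dots,A_k^c)$. Apply (4) with $b=u=1-1/k$ and the uniform distribution. We obtain
$$\delta_{2k}(1-1/k)\le\varphi_k(1-1/k)\le1/2 .$$
Take $k=8m$. Since $T\ge T_L$, we have $\delta_{16m}\ge1-m(1-\delta_{16})$. Hence
$$\delta_{16}\Big(1-\frac1{8m}\Big)\le1-\frac1{2m}.$$
For $0<\varepsilon\le1/8$, the integer $m=\lceil1/(8\varepsilon)\rceil$ satisfies $1/(8m)\le\varepsilon\le1/(4m)$. Therefore
$$\delta_{16}(1-\varepsilon)\le1-2\varepsilon\le\varphi_2(1-\varepsilon).$$
As $7/8$ is good, it follows that $\delta_N\le\varphi_2$ on all of $[0,1]$ for some $N$. By (3), the Or rule is a $T$-entailment. This means that $T\le T_H$.

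*Step 5: identification.* Let $i$ be the type of $T$. By Lemma 2 and (3), every $T_i$-entailment is a $T$-entailment. Conversely, consider a $T$-entailment with $n$ premises, so that $z\ge\delta_n(p_*)$.

- If $i=L$, we use that $p_*=1$ implies $z=1$, and apply Theorem 1.
- If $i=P$, then $p_*>0$ implies $z>0$, and Theorem 2 applies.
- If $i=H$, then $\delta_n(u)\le M^3u^2$ cannot hold for all small $u$, and the last assertion of Theorem 3 applies.

In each case the rule is a $T_i$-entailment, so the two relations coincide. Finally, the two-premise rule of Section 2.3 with least value $T_i$ is a $T$-entailment. Hence $T\le T_i$. ∎

**Example 2.** Consider the Frank t-norms $T_\lambda$, which are used in [12] for conjoined conditionals. The values $\lambda=0,1,\infty$ give $T_M,T_P,T_L$. For $1<\lambda<\infty$ we have $0<T_\lambda\le T_P$ on $(0,1]^2$, so Theorem 2 shows that the relation is $\Rightarrow_{T_P}$.

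For $0<\lambda<1$ the relation is not transitive. Indeed, the ratio of the additive generator $-\ln\frac{\lambda^u-1}{\lambda-1}$ to $-\ln u$ lies between two positive constants. Thus $\delta_N(u)\le u^2$ for some $N$. By (3), transitivity would make the Compound rule a $T_\lambda$-entailment, although $T_\lambda>T_P$ on $(0,1)^2$.

**Remark 1.** Continuity cannot be omitted in Theorem 4. Let $T\ge T_L$ be the nilpotent minimum, equal to $\min(x,y)$ if $x+y>1$ and to 0 otherwise. Then $\mathcal F\Rightarrow_Tc$ holds if and only if $p_*>1/2$ implies $z\ge p_*$.

Only sufficiency needs proof. Suppose that the condition holds and $T(p)>z$ for some assessment. This is an open condition, so we may take the assessment regular. Then $p_*=p_e\le1/2$ for some $e$. With $s=o(p_e)$, we have $o(z)>s$, and $o(p_f)<1/s$ for all other premises $f$. Multiplying the weights in $V(e)$ by a number slightly larger than $s$ gives $p_*>1/2>z$, a contradiction.

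The relation is therefore transitive. It does not validate Or and, unlike $\Rightarrow_{T_M}$, it lets $(A,A^c)$ entail every conclusion. So it is none of the four relations.

## 5. Alternative Conclusions: from Qualitative Conditions to Numerical Bounds

Some rules assert only that one of several conclusions is probable. For instance, Rational Monotonicity leads from $C|A$ to the alternatives $B^c|A$ and $C|AB$.

Let $\mathcal F$ be a family of $n$ premises with probabilities $p$, and let $\mathcal G$ be a family of $m$ conclusions with probabilities $q$. We denote by $q^*$ the largest value of $q$.

**Definition 4.** Given a t-norm $T$ and a t-conorm $S$, we write $\mathcal F\Rightarrow_{T,S}\mathcal G$ if $T(p)\le S(q)$ for every coherent assessment.

We compare this notion with the following conditions. Each is required for all coherent assessments, and the constant $K$ may depend on $\mathcal F$ and $\mathcal G$.

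| $i$ | Condition $(a_i)$ | Condition $(b_i)$ |
|---|---|---|
| $L$ | $p_*=1$ implies $q^*>0$ | $p_*=1$ implies $q^*>0$ |
| $P$ | $p_*>0$ implies $q^*>0$ | $p_*=1$ implies $q^*=1$ |
| $H$ | $p_*\le Kq^*$ | $1-q^*\le K(1-p_*)$ |

In each column, every condition implies those above it. For $i,j\in\{L,P,H\}$, we write $\mathcal F\vdash_{ij}\mathcal G$ when both $(a_i)$ and $(b_j)$ hold.

A symmetric notation will be useful. Let $\mathcal X=\mathcal F$, and let $\mathcal Y$ consist of the negations of the members of $\mathcal G$. We regard their index sets as disjoint, and we write $x=p$ and $y=1-q$ for their probabilities. If $T'$ is the t-norm dual to $S$, the inequality in Definition 4 becomes
$$T(x)+T'(y)\le1 .$$
Exchanging $\mathcal X$ and $\mathcal Y$ exchanges $(a_i)$ and $(b_i)$.

We need an alternative theorem for rankings. It is a form of the positional determinacy of mean payoff games [8], and a proof is included in Appendix A.

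**Lemma 3.** *Let a family with all $V(e)\ne\emptyset$ and integers $w_e$ be given. Then at least one of the following holds.*

*(A) There is a ranking $r$ such that $r(F(e))-r(V(e))>w_e$ for every $e$.*

*(B) There are a nonempty subfamily $\mathcal Z$ and a function $h:\mathcal Z\to\mathbb Z$ with the following property. For every $e\in\mathcal Z$ and $\omega\in V(e)$, some $f\in\mathcal Z$ satisfies $\omega\in F(f)$ and $h(f)\ge h(e)-w_e$.*

### 5.1. The case of a Łukasiewicz operation on one side

**Theorem 5.** *For $j\in\{L,P,H\}$, condition $(b_j)$ is equivalent to $\mathcal F\Rightarrow_{T_L,S_j}\mathcal G$, and condition $(a_j)$ is equivalent to $\mathcal F\Rightarrow_{T_j,S_L}\mathcal G$.*

*Proof.* By symmetry it suffices to show that $(b_j)$ is equivalent to the validity of
$$T_j(y)\le\sum_{e\in\mathcal X}(1-x_e). \tag{5}$$
Inequality (5) implies $(b_j)$; for $j=H$ we use $T_H(y)\ge\frac1m\min_f y_f$.

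Now assume $(b_j)$. If some member of $\mathcal X\cup\mathcal Y$ has $V(e)=\emptyset$, then (5) is immediate. Otherwise we apply Lemma 3 to $\mathcal X\cup\mathcal Y$, and we prove (5) for a regular assessment.

*Case $j=L$.* Take all $w_e=0$. Under (A), $P_r$ would equal 1 on $\mathcal X\cup\mathcal Y$, contrary to $(b_L)$. So (B) holds, and $D=F(\mathcal Z)$ contains $H(e)$ for every $e\in\mathcal Z$. Hence
$$\sum_{e\in\mathcal Z}(1-P(e))\ge\sum_{e\in\mathcal Z}\frac{\mu(F(e))}{\mu(D)}\ge1,$$
which gives (5).

*Case $j=P$.* Take $w=M$ on $\mathcal X$ and $w=-1$ on $\mathcal Y$. Suppose that (A) holds. Arrange the values of $r$ in increasing order, and cut them into blocks at every gap of length at least 1. Let $r'(\omega)$ be the number of the block containing $r(\omega)$.

Values in the same block differ by less than $M$, and values in different blocks differ by at least 1. So $r'(F(e))>r'(V(e))$ on $\mathcal X$, and $r'(F(f))\ge r'(V(f))$ on $\mathcal Y$. Then $P_{r'}$ contradicts $(b_P)$.

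Thus (B) holds. Put $\mathcal X_1=\mathcal Z\cap\mathcal X$, and list $\mathcal Y_1=\mathcal Z\cap\mathcal Y$ as $f_1,\dots,f_\ell$ in nonincreasing order of $h$. Define $W_0=F(\mathcal X_1)$, $W_k=W_{k-1}\cup F(f_k)$ and $D_1=W_\ell$. By (B),
$$V(f_k)\subseteq W_{k-1}\ \text{ for all }k,\qquad H(e)\subseteq D_1\ \text{ for all }e\in\mathcal X_1\cup\mathcal Y_1 . \tag{6}$$
For $f=f_k$, put
$$N(f)=F(f)\setminus W_{k-1},\qquad \bar y_f=1-\frac{\mu(N(f))}{\mu(H(f))}.$$
Since $H(f)\subseteq W_k$, we have $y_f\le\bar y_f\le\mu(W_{k-1})/\mu(W_k)$. Therefore
$$\prod_{f\in\mathcal Y}y_f\le\prod_{f\in\mathcal Y_1}\bar y_f\le\frac{\mu(F(\mathcal X_1))}{\mu(D_1)}\le\sum_{e\in\mathcal X_1}(1-x_e). \tag{7}$$

*Case $j=H$.* Take $w=1$ on $\mathcal X$ and $w=-1$ on $\mathcal Y$. Under (A), formula (1) gives $\eta>0$ such that, for every small $\varepsilon$, the assessment $P_\varepsilon$ satisfies
$$1-x_e\le\varepsilon^{1+\eta}\quad(e\in\mathcal X),\qquad y_f\ge\varepsilon\quad(f\in\mathcal Y). \tag{8}$$
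This contradicts $(b_H)$. So (B) holds, and we may assume that $\min h=1$.

Let $U_k$ be the union of the events $F(e)$ with $e\in\mathcal Z$ and $h(e)\ge k$, and put $m_k=\mu(U_k)$. Then $m_0=m_1>0$. Let $\ell$ be the last index with $m_\ell>0$.

Consider a member of $\mathcal Z$ with $h=k$. If it is $e\in\mathcal X$, then $H(e)\subseteq U_{k-1}$, so $\mu(F(e))\le(1-x_e)m_{k-1}$. If it is $f\in\mathcal Y$, then $V(f)\subseteq U_{k+1}$, so $\mu(F(f))\le o(y_f)m_{k+1}$. Define
$$\alpha_k=\sum_{e\in\mathcal Z\cap\mathcal X,\ h(e)=k}(1-x_e),\qquad B=1+\sum_{f\in\mathcal Y}o(y_f)=\frac1{T_H(y)} .$$
The set $U_k$ is the union of $U_{k+1}$ and the events $F(e)$ with $h(e)=k$. Hence
$$m_k\le\alpha_km_{k-1}+Bm_{k+1}\qquad(1\le k\le\ell).$$
For $0\le k\le\ell$, put $u_k=\max(0,\,1-Bm_{k+1}/m_k)$. Then $u_0=0$, $u_\ell=1$, and
$$B\alpha_k\ \ge\ \frac{Bm_k}{m_{k-1}}\,u_k\ \ge\ (1-u_{k-1})u_k\ \ge\ u_k-u_{k-1}.$$
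Summing over $k$ gives $B\sum_k\alpha_k\ge1$, which implies (5). ∎

**Remark 2.** The derivations from (B) did not use $(b_j)$. So, if $(b_H)$ fails, then (A) holds, and assessments satisfying (8) exist for every small $\varepsilon$. Likewise, if $(b_L)$ fails, then (A) holds with all $w_e=0$.

### 5.2. The case of product and probabilistic sum

Conditions $(a_P)$ and $(b_P)$ give two separate bounds by Theorem 5. These may come from different, overlapping subfamilies. Nevertheless, the two conditions together imply a single inequality which is stronger than both bounds.

**Theorem 6.** *An inference preserves both positive probability and certainty, that is $\mathcal F\vdash_{PP}\mathcal G$, if and only if every coherent assessment satisfies*
$$p_1\cdots p_n\ \le\ 1-(1-q_1)\cdots(1-q_m).$$

*Proof.* The inequality clearly implies $(a_P)$ and $(b_P)$. Conversely, assume both conditions. We must prove that $\prod x_e+\prod y_f\le1$. We may suppose that all $V(e)$ are nonempty and that the assessment is regular.

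Condition $(b_P)$ provides $\mathcal X_1$, the ordered family $\mathcal Y_1$, the set $D_1$, and the quantities $N(f),\bar y_f$ for $f\in\mathcal Y_1$, as in (6) and (7). Symmetrically, $(a_P)$ provides $\mathcal Y_2$, an ordered family $\mathcal X_2$, a set $D_2$, and quantities $N(e),\bar x_e$ for $e\in\mathcal X_2$. Put
$$\bar y=\prod_{f\in\mathcal Y_1}\bar y_f,\qquad \bar x=\prod_{e\in\mathcal X_2}\bar x_e,\qquad I=D_1\cap D_2,$$
$$A=\bigcup_{f\in\mathcal Y_1\cap\mathcal Y_2}N(f),\qquad B=\bigcup_{e\in\mathcal X_1\cap\mathcal X_2}N(e).$$
Both $A$ and $B$ are contained in $I$. Define
$$\alpha=\frac{\mu(A)}{\mu(I)},\qquad \beta=\frac{\mu(B)}{\mu(I)},\qquad s=\frac{\mu(F(\mathcal X_1)\setminus B)}{\mu(D_1)},\qquad t=\frac{\mu(F(\mathcal Y_2)\setminus A)}{\mu(D_2)},$$
with $\alpha=\beta=0$ if $I=\emptyset$. We claim that
$$\bar y\le\beta+s,\qquad \bar y\le1-\alpha,\qquad \prod_{f\in\mathcal Y}y_f\le\bar y\exp(-t). \tag{9}$$

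The first inequality follows from (7) and $I\subseteq D_1$.

For the second, we may assume that $\mathcal Y_1\cap\mathcal Y_2$ is nonempty. Given $f$ in this intersection, let $I_f$ be obtained from $I$ by removing the sets $N(g)$, for all $g\in\mathcal Y_1\cap\mathcal Y_2$ which come after $f$ in $\mathcal Y_1$. By (6), $H(f)$ lies in $I$ and is disjoint from these sets. Hence
$$\bar y_f\le\frac{\mu(I_f\setminus N(f))}{\mu(I_f)} .$$
The product of these ratios telescopes to $\mu(I\setminus A)/\mu(I)=1-\alpha$. The other factors of $\bar y$ are at most 1.

For the third inequality, recall that $H(f)\subseteq D_2$ for $f\in\mathcal Y_2$. If $f\in\mathcal Y_1\cap\mathcal Y_2$, then
$$y_f=\bar y_f\left(1-\frac{\mu(F(f)\setminus N(f))}{\mu(H(f)\setminus N(f))}\right)\le\bar y_f\exp\left(-\frac{\mu(F(f)\setminus N(f))}{\mu(D_2)}\right).$$
If $f\in\mathcal Y_2\setminus\mathcal Y_1$, then $y_f\le\exp(-\mu(F(f))/\mu(D_2))$. If $f\in\mathcal Y_1\setminus\mathcal Y_2$, then $y_f\le\bar y_f$. The sets in the numerators of the exponents cover $F(\mathcal Y_2)\setminus A$, so (9) is proved.

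By symmetry,
$$\bar x\le\alpha+t,\qquad \bar x\le1-\beta,\qquad \prod_{e\in\mathcal X}x_e\le\bar x\exp(-s).$$
Adding suitable pairs of these inequalities gives $\bar x+\bar y\le1+t$ and $\bar x+\bar y\le1+s$. With $\tau=\min(s,t)$, we conclude that
$$\prod_{e\in\mathcal X}x_e+\prod_{f\in\mathcal Y}y_f\le(\bar x+\bar y)\exp(-\tau)\le(1+\tau)\exp(-\tau)\le1 .\qquad∎$$

**Example 3.** The analogue of Theorem 6 fails for $(T_P,S_H)$. Given a partition $A_0,A_1,A_2$, let $\mathcal F=(A_1^c,A_2^c)$ and $\mathcal G=(A_0,A_1,A_2)$. We always have $q^*\ge1/3$ and $1-P(A_0)\le2(1-p_*)$. Hence $\mathcal F\vdash_{HH}\mathcal G$. However, the distribution $(0.8,\,0.1,\,0.1)$ gives
$$T_H(p)>T_P(p)=\frac{81}{100}>\frac{38}{47}=S_H(q).$$
So the analogue also fails for $(T_H,S_H)$ and, by symmetry, for $(T_H,S_P)$.

## 6. The Nine Consequence Relations with the Or Rule

Every relation $\Rightarrow_{T,S}$ is reflexive, and it is preserved when premises or conclusions are added. We call it a *consequence relation* if it has two further properties:

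- it does not depend on repetitions within $\mathcal F$ or within $\mathcal G$;
- it satisfies *cut*: from $\mathcal F\Rightarrow(\mathcal G,e)$ and $(\mathcal F,e)\Rightarrow\mathcal G$ it follows that $\mathcal F\Rightarrow\mathcal G$.

**Proposition 2.** *Let $T$ and $T'$ be t-norms between $T_L$ and $T_H$, of types $i$ and $j$, and let $S$ be the dual of $T'$. Then $\mathcal F\vdash_{ij}\mathcal G$ if and only if the inference satisfies $\Rightarrow_{T,S}$ after all its premises and conclusions are repeated sufficiently many times.*

*Proof.* Put $u=p_*$ and $v=1-q^*$, and let $\delta'_N$ be the diagonals of $T'$. The second assertion says that, for some $N$, every coherent assessment satisfies
$$\delta_N(u)+\delta'_N(v)\le1. \tag{10}$$

Assume (10). It excludes $u=v=1$, which gives $(a_L)$. If $i=P$, it excludes that $u>0$ and $v=1$, which gives $(a_P)$.

Suppose that $i=H$ and that $(a_H)$ fails. By Remark 2 and symmetry, for every small $\varepsilon$ some assessment has $u\ge\varepsilon$ and $v\ge1-\varepsilon^{1+\eta}$. Since $T'\ge T_L$, formula (10) gives $\delta_N(\varepsilon)\le N\varepsilon^{1+\eta}$. This contradicts type $H$. Thus $(a_i)$ holds in every case, and $(b_j)$ follows by symmetry.

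Conversely, assume $\mathcal F\vdash_{ij}\mathcal G$. By Lemma 2 there is $N$ such that $\xi=\delta_N(u)\le T_i(x)$ and $\zeta=\delta'_N(v)\le T_j(y)$ for every assessment. Theorem 5 gives
$$\xi\le m(1-v)\le m(1-\zeta),\qquad \zeta\le n(1-u)\le n(1-\xi).$$
Hence $\xi\zeta\le nm(1-\xi)(1-\zeta)$, which is equivalent to $\varphi_{nm}(\xi)+\zeta\le1$. As $\delta_{nm}\le\varphi_{nm}$, formula (10) holds with $Nnm$ in place of $N$. ∎

**Theorem 7.** *(i) Let $T\ge T_L$ be a t-norm and $S\le S_L$ a t-conorm, not necessarily continuous. If $\Rightarrow_{T,S}$ validates the Or rule and does not depend on repetitions, then it coincides with $\vdash_{ij}$ for some $i,j\in\{L,P,H\}$.*

*(ii) The nine relations $\vdash_{ij}$ are distinct consequence relations which validate the Or rule. Each coincides with $\Rightarrow_{T,S}$ for some continuous $T\ge T_L$ and $S\le S_L$.*

*Proof.* (i) The Or rule gives $T\le T_H$. Consider the inference from $E|(H_1\vee H_2)$, with probability $p$, to the alternatives $E|H_1$ and $E|H_2$. We have $p\le S_H(q^*,q^*)=\varphi_{1/2}(q^*)$. Therefore
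$$T(p,p)\le\varphi_2(p)\le q^*\le S(q).$$
The inference is thus valid when its premise is repeated, and hence it is valid. Since $p=S_H(q)$ is coherent for every $q$, we obtain $S\ge S_H$. Proposition 2 now applies.

(ii) We prove distinctness, cut and representation in turn. Independence from repetitions is clear.

*Distinctness.* For one conclusion, Theorem 5 shows that the three conditions $(b_j)$ are equivalent, and that $\vdash_{ij}$ reduces to $\Rightarrow_{T_i}$. So Or is valid, and the relation determines $i$ by Corollary 1. By symmetry it determines $j$.

*Cut.* Every $\vdash_{ij}$ is the conjunction of two conditions. By symmetry, it suffices to check cut for each $(a_i)$. Put $z=P(e)$.

For $(a_P)$, suppose that $p_*>0$. Then $q^*>0$ or $z>0$, and in the latter case the second hypothesis gives $q^*>0$.

For $(a_H)$, take $K\ge1$ such that $p_*\le K\max(q^*,z)$ and $\min(p_*,z)\le Kq^*$. These inequalities imply $p_*\le K^2q^*$.

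For $(a_L)$, suppose that the condition fails for $(\mathcal F,\mathcal G)$. Work in an algebra which also contains the events of $e$. By Remark 2, some ranking satisfies (A) with all weights zero. The inequalities are strict, so we can perturb it to an injective ranking $r$. Then $P_r$ has $p_*=1$, $q^*=0$ and $z\in\{0,1\}$. This contradicts one of the two hypotheses of cut.

*Representation.* Appendix B gives, for each $i$, a continuous t-norm $\widehat T_i$ of type $i$ such that $T_L\le\widehat T_i\le T_i$ and
$$\widehat T_i(x)>1/2\ \Longrightarrow\ \widehat T_i(x)=1-\sum_e(1-x_e). \tag{11}$$
Take $T=\widehat T_i$, and let $S$ be the dual of $\widehat T_j$. By Proposition 2, $\Rightarrow_{T,S}$ is contained in $\vdash_{ij}$.

Conversely, suppose that $\mathcal F\vdash_{ij}\mathcal G$ and $\widehat T_i(x)+\widehat T_j(y)>1$. One term exceeds $1/2$, and by symmetry we may assume that it is the first. Then (11) gives
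$$T_j(y)\ge\widehat T_j(y)>\sum_e(1-x_e),$$
contrary to (5). ∎

**Corollary 2.** *Among the sixteen pairs $(T_i,S_j)$ with $i,j\in\{L,P,H,M\}$, exactly seven define a consequence relation:*
$$(T_L,S_L),\ (T_L,S_P),\ (T_L,S_H),\ (T_P,S_L),\ (T_H,S_L),\ (T_P,S_P),\ (T_M,S_M).$$

*Proof.* The first six pairs define $\vdash_{ij}$, by Theorems 5 and 6. The pair $(T_M,S_M)$ does not depend on repetitions, and it satisfies cut by the argument for $(a_H)$ with $K=1$.

The three pairs in Example 3 depend on repetitions, by Proposition 2. A pair $(T_i,S_M)$ with $i\ne M$ validates Or but violates the condition $S\ge S_H$, which was shown to be necessary in the proof of Theorem 7(i). The remaining three pairs are excluded by symmetry. ∎

## 7. Conclusions

The four t-norms which appeared in [10] as bounds for particular rules are the largest t-norms of four logics. No other transitive entailment relation comes from a continuous t-norm $T\ge T_L$. The table summarizes them. Its last column refers to nontrivial pairs and, in the first row, to p-consistent premises.

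| T-norm | What is preserved | Operation complete with inclusion |
|---|---|---|
| Łukasiewicz | probability 1 | quasi conjunction |
| Product | positive probability | priority merge |
| Hamacher product | the least probability, up to a constant factor | quasi disjunction |
| Minimum | the least probability | not treated here; see [13, 16] |

For alternative conclusions, with $T\ge T_L$ and $S\le S_L$, the consequence relations which validate Or are the nine relations $\vdash_{ij}$. Two classifications are left open. The first concerns one conclusion and discontinuous t-norms, where Remark 1 gives a fifth logic. The second concerns alternative conclusions when the Or rule is not assumed.

## Appendix A. Proof of Lemma 3

We use the standard value iteration argument. For a real function $h$ on the family, define
$$\Phi(h)(e)=w_e+\min_{\omega\in V(e)}\ \max_{f:\ \omega\in F(f)}h(f),\qquad G(h)=\max\big(h-1,\ \min(h,\Phi(h))\big),$$
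where $\max\emptyset=-\infty$. The map $G$ is real-valued and monotone, and it commutes with the addition of constants.

The iterates $h_k=G^k(0)$ are integer-valued and nonincreasing in $k$. Let $\mathcal Z$ consist of the members $e$ for which $h_k(e)$ is eventually constant, and denote this constant by $h(e)$. Outside $\mathcal Z$, the iterates tend to $-\infty$.

Suppose that $\mathcal Z\neq\emptyset$. For $e\in\mathcal Z$ and large $k$, we have $\Phi(h_k)(e)\ge h(e)$. So each $\omega\in V(e)$ lies in some $F(f)$ with $h_k(f)\ge h(e)-w_e$. For large $k$, such an $f$ belongs to $\mathcal Z$. This is (B).

Suppose that $\mathcal Z=\emptyset$. Choose $N$ with $h_N\le-1$, and put $u=\min_{0\le k<N}(h_k+k/N)$. Since $h_N+1\le h_0$, we have
$$G(u)\le\min_{0\le k<N}(h_{k+1}+k/N)\le u-1/N .$$
Hence $\Phi(u)<u$ in every coordinate. Define $r(\omega)=\max\{u(f):\omega\in F(f)\}$. If no member is false at $\omega$, let $r(\omega)$ be any number smaller than all the values $u(e)-w_e$. Then
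$$r(F(e))\ge u(e)>w_e+r(V(e))$$
for every $e$. This is (A). ∎

## Appendix B. The t-norms $\widehat T_i$

Put $\widehat T_L=T_L$. For $i\in\{P,H\}$, define $\widehat T_i(x)=g_i^{-1}\big(\sum_e g_i(x_e)\big)$, where $g_i(u)=1-u$ for $u\ge1/2$, and
$$g_P(u)=\frac{1-\ln(2u)}2,\qquad g_H(u)=\frac1{4u}\qquad\text{for }u\le1/2 .$$
Both generators are continuous, strictly decreasing and convex, with $g_i(1)=0$ and $g_i(0)=\infty$. So they generate t-norms which are copulas [14], and in particular $\widehat T_i\ge T_L$. Property (11) follows from the form of $g_i$ on $[1/2,1]$.

The functions $s\mapsto g_P(\exp(-s))$ and $s\mapsto g_H(1/(1+s))$ are concave on $[0,\infty)$ and vanish at 0. They are therefore subadditive. Since $-\ln u$ and $o(u)$ are additive generators of $T_P$ and $T_H$, this gives
$$g_i(T_i(u,v))\le g_i(u)+g_i(v),$$
that is, $\widehat T_i\le T_i$.

Finally, $\widehat T_P$ is positive on $(0,1]^2$ and lies below $T_P$, so it has type $P$. For $\widehat T_H$ we have $\delta_N(u)=u/N$ when $u\le1/2$, so it has type $H$.

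## References

[1] E. W. Adams, *The Logic of Conditionals*, Reidel, Dordrecht, 1975.

[2] E. W. Adams, On the logic of high probability, *J. Philos. Logic* 15 (1986) 255–279.

[3] E. W. Adams, Four probability-preserving properties of inferences, *J. Philos. Logic* 25 (1996) 1–24.

[4] G. Coletti, R. Scozzafava, *Probabilistic Logic in a Coherent Setting*, Kluwer, Dordrecht, 2002.

[5] D. Dubois, H. Prade, Conditional objects as nonmonotonic consequence relationships, *IEEE Trans. Syst. Man Cybern.* 24 (1994) 1724–1740.

[6] P. Égré, E. Ripley, Probabilistic consequence relations, arXiv:2411.18849.

[7] P. Égré, L. Rossi, J. Sprenger, Certain and uncertain inference with indicative conditionals, arXiv:2207.08276.

[8] A. Ehrenfeucht, J. Mycielski, Positional strategies for mean payoff games, *Int. J. Game Theory* 8 (1979) 109–113.

[9] A. Gilio, Probabilistic reasoning under coherence in System P, *Ann. Math. Artif. Intell.* 34 (2002) 5–34.

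[10] A. Gilio, G. Sanfilippo, Quasi conjunction, quasi disjunction, t-norms and t-conorms: probabilistic aspects, *Inform. Sci.* 245 (2013) 146–167; arXiv:1303.5016.

[11] A. Gilio, G. Sanfilippo, Probabilistic entailment in the setting of coherence: the role of quasi conjunction and inclusion relation, *Int. J. Approx. Reason.* 54 (2013) 513–525.

[12] A. Gilio, G. Sanfilippo, Compound conditionals, Fréchet-Hoeffding bounds, and Frank t-norms, arXiv:2010.14382.

[13] J. Hawthorne, D. Makinson, The quantitative/qualitative watershed for rules of uncertain inference, *Studia Logica* 86 (2007) 247–297.

[14] E. P. Klement, R. Mesiar, E. Pap, *Triangular Norms*, Kluwer, Dordrecht, 2000.

[15] R. B. Myerson, Multistage games with communication, *Econometrica* 54 (1986) 323–358.

[16] J. B. Paris, R. Simmonds, O is not enough, *Rev. Symb. Log.* 2 (2009) 298–309.

[17] R. L. Rivest, Learning decision lists, *Machine Learning* 2 (1987) 229–246.

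[18] G. Schurz, Probabilistic semantics for Delgrande's conditional logic and a counterexample to his default logic, *Artif. Intell.* 102 (1998) 81–95.

[19] W. Spohn, Ordinal conditional functions: a dynamic theory of epistemic states, in: W. L. Harper, B. Skyrms (Eds.), *Causation in Decision, Belief Change, and Statistics*, vol. II, Kluwer, 1988, pp. 105–134.
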